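# Provable Self-Correction in Contrastive Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive continual learning preserves old tasks by distilling pairwise similarities from the previous model. The distillation loss used in practice has one temperature for the teacher and another for the student, whereas the existing theory takes them to be equal. We ask whether unequal temperatures can make distillation repair past training errors, and we find the exact condition. For balanced tasks with at least four classes, small errors decay geometrically if and only if the teacher is colder than the student and the number of classes is below an explicit capacity. Our guarantee holds for arbitrary sequences of encoders and has the optimal decay exponent. Its constants do not depend on the number of tasks, the number of samples or the embedding dimension. We also determine how long a task survives in the other temperature regimes, and show that a constant distillation coefficient can protect a task forever.

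## 1. Introduction

A continual learner must acquire new tasks without losing old ones. Contrastive continual learning (Cha et al., 2021) trains an encoder with two losses. A supervised contrastive loss fits the current task, and a distillation loss asks the current model to reproduce the similarity distributions of the previous one. Each student becomes the next teacher, so an error made at one step enters the targets of later steps.

Wen et al. (2024) gave performance guarantees for this framework by bounding the final test loss through the sequence of training losses. Their main theorem weights the loss of task $t$ by a factor of order $1.76^{T-t}$, which suggests that early errors matter most. Their analysis uses one temperature for both models. However, their algorithm CILA, like Co²L (Cha et al., 2021), has a student temperature $\tau$ and a separate teacher temperature $\tau^*$.

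When $\tau^*\ne\tau$, copying the teacher generally does not minimize the distillation loss. Distillation then moves the representation on its own, without seeing any labels. This leads to our question: *can that motion undo forgetting, and for which temperatures?*

There are two competing effects. A cold teacher suppresses similarities between classes, which pulls each class back together. It also magnifies accidental differences among those similarities, which pulls some classes toward each other. We show that one explicit number $\rho$ decides which effect wins.

Our contributions are as follows. (1) When $\tau^*<\tau$ and $\rho<1$, we bound the final excess loss by training errors with geometrically *decaying* weights. Only errors large enough to displace a whole sample leave a lasting trace. The condition, the decay exponent and the lasting term are all sharp. (2) We determine the lifetime of a task across temperature regimes. (3) We show that a constant distillation coefficient retains a task indefinitely, which can fail for every constant coefficient at equal temperatures. We also give an explicit bound for buffers that change over time.

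## 2. Related Work

**Continual learning.** The closest work is Wen et al. (2024), whose framework we adopt. Their appendix obtains a base below one when there are many negatives, but that bound contains the raw training losses and an additive constant. Our bounds contain only excess losses and vanish under exact training. Peng et al. (2026) prove recovery guarantees for distillation in nonlinear regression, with exponentially small weights on older tasks. Evron et al. (2022) and Cai and Diakonikolas (2024) control forgetting by revisiting tasks. To our knowledge, no earlier guarantee shows that relation distillation repairs old tasks without their labels.

**Contrastive learning.** On balanced data, the supervised contrastive loss (Khosla et al., 2020) is minimized by collapsing the classes to the vertices of a regular simplex (Graf et al., 2021). This is an instance of neural collapse (Papyan et al., 2020). We study the stability of this known optimum under a different loss whose targets change at every step.

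**Knowledge distillation.** Sharpened teachers are used in SEED (Fang et al., 2021) and DINO (Caron et al., 2021), so the device itself is not new. Repeated self-distillation eventually collapses kernel regression (Mobahi et al., 2020), and mixing in true labels dampens this effect (Borup and Andersen, 2021). Zhang et al. (2026) identify a Rényi term in tempered self-distillation of language models, and a related potential appears in our Appendix D. Restoring a signal after every noisy stage is an idea of von Neumann (1956). The contraction of a cold softmax toward stored patterns underlies modern Hopfield networks (Ramsauer et al., 2021). In our setting no clean pattern is stored, and every embedding may drift.

## 3. Problem Setup

A task $D$ has $n=Cm$ samples, in $C\ge2$ classes of size $m\ge2$. We write $a_i$ for the class of sample $i$, and $i\sim j$ if $a_i=a_j$. A model $f$ maps the samples to unit vectors $z_i\in\mathbb R^d$, where $d\ge C$, with Gram matrix $G$. Define
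$$P_{ij}(G)=\frac{e^{G_{ij}/\tau}}{\sum_{k\ne i}e^{G_{ik}/\tau}}\quad(j\ne i),\qquad P_{ii}(G)=0,$$
and define $P^*(G)$ in the same way with $\tau^*$. For a row-stochastic matrix $Q$ with zero diagonal, let
$$L(G;Q)=-\frac1n\sum_{i\ne j}Q_{ij}\log P_{ij}(G).$$

**Contrastive loss.** Let $Y_{ij}=1/(m-1)$ for distinct $i\sim j$, and $Y_{ij}=0$ otherwise. Then $L_{\rm con}(f;D)=L(G;Y)$.

**Distillation loss.** If the teacher $g$ has Gram matrix $H$, then $L_{\rm dis}(f;g,D)=L(G;P^*(H))$. This loss uses no labels.

Up to the factor $1/n$, these are the losses that CILA optimizes (Wen et al., 2024, Section 5.3). We measure both against their optima:
$$\mathcal E(f;D)=L_{\rm con}(f;D)-\min L_{\rm con}(\cdot\,;D),$$
$$\varepsilon(f;g,D)=L_{\rm dis}(f;g,D)-\min L_{\rm dis}(\cdot\,;g,D).$$
The minima range over all assignments of unit vectors in $\mathbb R^d$. The *gap* $\varepsilon$ therefore includes optimization error, limits of the architecture and interference from new tasks. We omit $D$ when it is clear.

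For tasks $D_1,\dots,D_T$ with disjoint inputs, the training and test losses are
$$L_{\rm train}(f_t)=L_{\rm con}(f_t;D_t)+\lambda\sum_{j<t}k_{tj}L_{\rm dis}(f_t;f_{t-1},D_j),\qquad L_{\rm test}(f_T)=\sum_{t=1}^TL_{\rm con}(f_T;D_t),$$
where $\lambda,k_{tj}>0$. This task-by-task form is the one used in the proofs of Wen et al. As in their work, a task is evaluated on the data on which it is distilled. Buffers that mix tasks are treated in Section 5.3.

## 4. Theoretical Analysis

Let $\gamma=C/(C-1)$ and
$$\rho=\frac{\tau}{\tau^*}\cdot\frac{(m-1)e^{\gamma/\tau}+n-m}{(m-1)e^{\gamma/\tau^*}+n-m}.$$
We call the temperatures *correcting* if $\tau^*<\tau$ and $\rho<1$. When $\tau^*<\tau$, the second condition is the capacity constraint
$$\frac{m}{m-1}(C-1)<\frac{\tau^*e^{\gamma/\tau^*}-\tau e^{\gamma/\tau}}{\tau-\tau^*}.\tag{1}$$

For correcting temperatures, fix any $\theta\in(\rho^2,1)$. Unless stated otherwise, the positive constants $c,K,\sigma,e_0$ depend only on $C,\tau,\tau^*,\theta$ and a lower bound for $\theta-\rho^2$. They do not depend on $n$, $d$ or $T$. The values of $c$ and $K$ may change between occurrences, and $A\asymp B$ means $cB\le A\le KB$.

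We first relate two consecutive models. The lemma separates small distortions of the whole representation from large displacements of a few samples.

**Lemma 1.** *Suppose the temperatures are correcting. Each model $f$ can be assigned a number $U(f)\asymp\mathcal E(f)$ and a set of "stray" samples, forming a fraction $\eta(f)\le K\mathcal E(f)$ of $D$, so that the following hold for every student $f$ and teacher $g$.*

*(1) Contraction:*
$$U(f)\le\theta\,U(g)+K\big(\varepsilon(f;g)+\eta(f)+\eta(g)\big).$$

*(2) Barrier: Suppose $\mathcal E(f),\mathcal E(g)\le e_0$, and exactly $k$ samples are strays of $f$ but not of $g$. Then moving only these $k$ embeddings can lower $L_{\rm dis}(f;g)$ by at least $\sigma k/n$. In particular, $k\le n\,\varepsilon(f;g)/\sigma$.*

Since $k$ is an integer, part (2) allows no new stray when the gap is below $\sigma/n$. This leads to our main theorem, which places no assumption on the models. All proofs are in the appendix.

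**Theorem 1.** *For any models $f_1,\dots,f_T$, let $\varepsilon_1=\mathcal E(f_1;D)$ and $\varepsilon_t=\varepsilon(f_t;f_{t-1},D)$ for $t\ge2$.*

*(1) Upper bound: If the temperatures are correcting, then*
$$\mathcal E(f_T;D)\le K\sum_{t=1}^T\theta^{T-t}\varepsilon_t+K\sum_{t\le T:\ \varepsilon_t\ge c/n}\varepsilon_t.\tag{2}$$

*(2) Lower bounds: Let $\tau^*<\tau$.*

- *If $C\ge4$, then for each $T$ there are sequences with $\varepsilon_2=\dots=\varepsilon_T=0$, $\varepsilon_1\to0$ and $\mathcal E(f_T)/\varepsilon_1\to\rho^{2(T-1)}$.*
- *For each integer $1\le k\le m/2$, there is a sequence with $\varepsilon_2\le Kk/n$, all other $\varepsilon_t$ zero, and $\mathcal E(f_T)\ge ck/n$ for all $T\ge2$.*

*(3) Threshold: For $C\ge4$, a bound of the form (2) with some $\theta<1$ holds if and only if the temperatures are correcting.*

Thus errors below the scale $1/n$ heal, and larger errors accumulate at most linearly. The base $\theta$ cannot be taken below $\rho^2$, and the cutoff $1/n$ has the right order.

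To bound the test loss, let $\mathcal E^{\rm train}_t=L_{\rm train}(f_t)-\min L_{\rm train}$ and $\kappa_t=\min(\{1\}\cup\{\lambda k_{tj}\}_{j<t})$. The inputs are disjoint, so the terms of $L_{\rm train}$ can be minimized separately. Hence
$$\mathcal E(f_t;D_t)+\sum_{j<t}\varepsilon(f_t;f_{t-1},D_j)\le\mathcal E_t^{\rm train}/\kappa_t.$$
Applying (2) to each $D_j$ from time $j$ and summing gives the following.

**Corollary 1.** *For correcting temperatures,*
$$L_{\rm test}(f_T)-\min L_{\rm test}\le K\sum_{t=1}^T\Big(\theta^{T-t}+\mathbf 1\Big\{\frac{\mathcal E_t^{\rm train}}{\kappa_t}\ge\frac cn\Big\}\Big)\frac{\mathcal E_t^{\rm train}}{\kappa_t}.$$

This bound has the shape of Theorem 1 of Wen et al., but the weights decay with age and there is no additive constant. If every step stays below the cutoff, the excess loss *summed over all tasks* is bounded independently of $T$. In that regime the earliest errors matter least.

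## 5. Further Discussion on the Teacher Temperature $\tau^*$

### 5.1. Analysis of the lifetime of a task

For a fixed student temperature, the capacity in (1) grows exponentially in $1/\tau^*$.

**Example 1.** Let $m=10$. For $(\tau,\tau^*)=(1,0.5)$, condition (1) holds exactly when $C\le5$. For $(\tau,\tau^*)=(0.2,0.1)$, it holds for every $C\le19{,}000$.

To describe the other regimes, fix a sufficiently small level $e_1>0$. The *lifetime* $T(\varepsilon)$ is the least $T$ for which some sequence with all $\varepsilon_t\le\varepsilon$ reaches $\mathcal E(f_T)\ge e_1$.

**Theorem 2.** *Fix $C\ge4$ and $m$. As $\varepsilon\to0$, the lifetime is as follows.*

| Temperatures | Lifetime $T(\varepsilon)$ |
|---|---|
| $\tau^*>\tau$ | $\Theta(1)$ |
| $\tau^*=\tau$ | $\Theta(\varepsilon^{-1/2})$ |
| $\tau^*<\tau$, $\rho>1$ | $\Theta(\log(1/\varepsilon))$ |
| $\tau^*<\tau$, $\rho=1$, $C\ne5$ | $\Theta(\varepsilon^{-1/4})$ |
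| $\tau^*<\tau$, $\rho<1$ | $\infty$ |

*In the last regime, with $e_1$ and all constants independent of $n$, we have $T(\varepsilon)=\infty$ for $\varepsilon<c/n$ and $T(\varepsilon)\asymp1/\varepsilon$ for $K/n\le\varepsilon\le c$.*

For $\rho=1$ and $C=5$ we prove only $T(\varepsilon)=\Omega(\varepsilon^{-1/4})$. The table shows that cooling is not always helpful: a cold teacher above capacity forgets exponentially sooner than a teacher at the student's temperature.

### 5.2. A constant distillation coefficient

Suppose now that the gaps come from later tasks. Let $F_t(Z)$ be the cost to task $t$ of embedding $D$ as $Z=(z_1,\dots,z_n)$. For example, it may be the least new-task loss among networks that embed $D$ as $Z$.

**Theorem 3.** *Suppose the temperatures are correcting and $\mathcal E(f_1)=0$. For $t\ge2$, let the embeddings of $f_t$ minimize $F_t+\lambda L_{\rm dis}(\cdot\,;f_{t-1},D)$ over all unit vectors. Assume that moving one embedding changes $F_t$ by at most $B/n$, where $B>0$. If $\lambda\ge KB$, then*
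$$\mathcal E(f_T;D)\le KB/\lambda\qquad\text{for every }T.$$

The costs $F_t$ may be nonconvex and chosen adversarially.

**Example 2.** Let each later task relabel the inputs of $D$ arbitrarily, with no singleton classes, and let $F_t$ be its contrastive loss. By Lemma 2(d) below, $B$ depends only on $\tau$. One constant $\lambda$ then protects $D$ for all $n$ and $T$.

At equal temperatures, no constant $\lambda$ does so. Let every later task give all inputs one label, so its target $Y^0$ is uniform. The objective is minimized when
$$P(G_t)=\frac{Y^0+\lambda P(G_{t-1})}{1+\lambda}.$$
This is attained on the segment from $G_1$ to the all-ones matrix. Hence $P(G_t)\to Y^0$, and $L_{\rm con}(f_t;D)$ tends to the chance level $\log(n-1)$.

### 5.3. Changing buffers

For a very cold teacher, a simpler argument gives explicit constants and allows the buffer to mix tasks, gain classes and drop samples. Let $\mathcal M_1=\emptyset$. For $t\ge2$, let $\mathcal M_t$ be a balanced labeled set of at most $n$ samples, whose values of $C$ and $m$ may depend on $t$. Each sample keeps its label. Put
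$$\ell=\frac1{1+e^{2/\tau}},\qquad\zeta=2n\,e^{-1/(2\tau^*)}.$$
Call a same-class pair *clean* under a model if its similarity is at least $1-\tau^*\ell/4$. Call a pair from different classes clean if its similarity is at most $1/2$.

**Theorem 4.** *Let $\tau^*<\tau\le1$ and $\varepsilon_t=\varepsilon(f_t;f_{t-1},\mathcal M_t)$. Suppose that for all $t\ge2$, each pair in $\mathcal M_t$ that is not contained in $\mathcal M_{t-1}$ is clean under $f_{t-1}$, and $2\varepsilon_t+4\zeta/\tau\le\tau^*\ell^2/(40n^2)$. Then for all $t\ge2$,*
$$\mathcal E(f_t;\mathcal M_t)\le2\varepsilon_t+4\zeta/\tau.$$

Samples only need to be well placed when they enter the buffer. The bound includes pairs from different tasks and involves only the most recent gap.

## 6. Conclusion

A teacher that is colder than its student makes relation distillation self-correcting, precisely up to the capacity (1). Our results concern balanced stored samples and do not address generalization to unseen inputs. The constants in Theorems 1–3 are not explicit and may be large at low temperatures, and we report no experiments. Sharp thresholds for imbalanced or changing buffers remain open.

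# Appendix

## A. Preliminaries

Write $\beta=1/\tau$ and $\beta^*=1/\tau^*$. For $n\times n$ matrices, let
$$[A,B]=\frac1n\sum_{i,j}A_{ij}B_{ij},\qquad\|A\|^2=\frac1{n^2}\sum_{i,j}A_{ij}^2,\qquad\|A\|_\circ^2=\min_{v\in\mathbb R^n}\frac1{n^2}\sum_{i\ne j}(A_{ij}-v_i)^2.$$
Let $\mathrm{KL}(H,G)$ be the average over rows of $\mathrm{KL}(P_i(H)\,\|\,P_i(G))$, and define $\mathrm{KL}^*$ using $P^*$. Expanding the logarithms gives
$$L(G;Q)-L(H;Q)=\mathrm{KL}(H,G)+\beta[P(H)-Q,\,G-H].\tag{3}$$
If $G$ has entries in $[-1,1]$, the off-diagonal entries of $P(G)$ and $P^*(G)$ lie in $[c/n,K/n]$. The Hessian of log-sum-exp is a covariance, so
$$\mathrm{KL}(H,G)\asymp\mathrm{KL}^*(H,G)\asymp\|G-H\|_\circ^2.\tag{4}$$

A *simplex* is a family of unit vectors $u_1,\dots,u_C$ with pairwise inner products $-1/(C-1)$. It satisfies $\sum_au_a=0$, and $\sum_au_au_a^\top$ is $\gamma$ times the projection onto its span. Let $S_{ij}=\langle u_{a_i},u_{a_j}\rangle$. The off-diagonal entries of $P(S)$ are $p/n$ within classes and $q/n$ across classes, where
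$$q=\frac{C}{(1-1/m)e^{\gamma\beta}+C-1},\qquad p=qe^{\gamma\beta}.$$
Define $p^*,q^*$ using $\beta^*$. Then $\rho=\beta^*q^*/(\beta q)$. If $\tau^*<\tau$, then $p^*>p$ and $q-q^*\ge c$, uniformly in $m\ge2$.

Given embeddings with Gram matrix $G$ and mean $\bar z$, put
$$\Delta=G-S,\qquad w=\frac1{n^2}\sum_{i\sim j}(1-G_{ij})\ge0,\qquad b=|\bar z|^2\ge0.$$
The entries of $\Delta$ sum to $-n^2w$ within classes and to $n^2(b+w)$ across classes. By (3),
$$L(G;Y)-L(S;Y)=\mathrm{KL}(S,G)+\beta q(b+w)+\beta\Big(\frac n{m-1}-p\Big)w.\tag{5}$$
Every term is nonnegative, so $S$ is optimal and (5) equals $\mathcal E$. Similarly, define
$$U=L(G;P^*(S))-L(S;P^*(S))=\mathrm{KL}(S,G)+\beta\Lambda,\qquad\Lambda=(q-q^*)(b+w)+(p^*-p)w.\tag{6}$$
For vectors $\delta_1,\dots,\delta_n$, write $\|\delta\|_k^k=\frac1n\sum_i|\delta_i|^k$.

**Lemma 2.**

*(a) $\mathcal E\asymp w+b+\|\Delta\|_\circ^2\asymp w+b+\|\Delta\|^2$. If $\tau^*<\tau$, then also $U\asymp\mathcal E$.*

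*(b) There is a simplex such that $\delta_i=z_i-u_{a_i}$ satisfies $\|\delta\|_2^2\asymp\mathcal E$.*

*(c) If $\tau^*<\tau$, then $\mathcal E(f)\le K(\mathcal E(g)+\varepsilon(f;g))$.*

*(d) If the column sums of $Q$ are bounded by a constant, moving one embedding changes $L(\cdot\,;Q)$ by at most $K/n$.*

*Proof.* (a) By (4)–(6), it suffices to show $\|\Delta\|^2\le K(\|\Delta\|_\circ^2+w)$. Let $v$ attain $\|\Delta\|_\circ$. For $j\sim i$ we have $\Delta_{ij}^2\le2(1-G_{ij})$, so
$$v_i^2\le2(\Delta_{ij}-v_i)^2+4(1-G_{ij}).$$
Averaging over distinct $i\sim j$ gives $\frac1n\sum_iv_i^2\le K(\|\Delta\|_\circ^2+w)$, and the claim follows.

(b) The class means $\mu_a$ satisfy $\frac1n\sum_i|z_i-\mu_{a_i}|^2=Cw$. Let $M$ have columns $\mu_a-\bar z$, and let $\Pi$ project $\mathbb R^C$ onto $\mathbf 1^\perp$. Then $M^\top M=\gamma\Pi+\Pi\bar\Delta\Pi$, where $\bar\Delta$ contains the block averages of $\Delta$. The $C-1$ singular values of $M$ on $\mathbf 1^\perp$ are therefore within $C\|\Delta\|$ of $\sqrt\gamma$. Replacing them by $\sqrt\gamma$ gives a matrix whose columns form a simplex, with $|\mu_a-u_a|\le\sqrt b+C\|\Delta\|$. Thus $\|\delta\|_2^2\le K\mathcal E$. The converse follows from
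$$w=\frac1{2n^2}\sum_{i\sim j}|\delta_i-\delta_j|^2,\qquad b=|\bar\delta|^2,\qquad|\Delta_{ij}|\le|\delta_i|+|\delta_j|.\tag{7}$$

(c) Comparing the student with $S$ gives
$$\varepsilon\ge U(f)-\beta[P^*(H)-P^*(S),\Delta]\ge U(f)-K\|H-S\|\,\|\Delta\|\ge c\,\mathcal E(f)-K\sqrt{\mathcal E(g)\mathcal E(f)}.$$
Now apply the AM–GM inequality.

(d) The log-normalizer of the moved sample changes by at most $2\beta$, and each other log-normalizer by at most $K/n$. The sum $\sum_{i,j}Q_{ij}G_{ij}$ changes by at most $K$. Divide by $n$. ∎

## B. Proof of Lemma 1

For each model, fix a simplex as in Lemma 2(b). Call sample $i$ a *stray* if $|\delta_i|>r$, where $r$ is a small constant chosen below. Then $\eta\le\|\delta\|_2^2/r^2$. We take $U$ from (6).

Let $z_i,\delta_i$ refer to the student and $z_i',\delta_i'$ to the teacher. After an orthogonal transformation of the teacher, their simplices coincide.

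**Step 1: A quadratic comparison.** This step uses only $\tau^*<\tau$. Let $X_{ij}=\langle\delta_i,u_{a_j}\rangle+\langle u_{a_i},\delta_j\rangle$ for $i\not\sim j$, and $X_{ij}=0$ for $i\sim j$. Then $|\Delta_{ij}-X_{ij}|\le|\delta_i|^2+|\delta_j|^2$. Let $R=\frac1n\sum_i(\frac1n\sum_jX_{ij})^2$. Viewing $\Lambda$ as a quadratic form in $\delta$ through (7), define
$$\mathcal A(\delta)=\beta\Lambda+\frac{\beta^2}2\big(q\|X\|^2-q^2R\big),\qquad\mathcal B(\delta)=\frac{\beta\beta^*}2\big(q^*\|X\|^2-q^{*2}R\big).$$
The expressions in parentheses are the average variances of the rows of $X$ under $P(S)$ and $P^*(S)$. Both forms are therefore positive semidefinite. By Hölder's inequality, their bilinear forms at $(\delta,\delta')$ are at most $K\|\delta\|_3\|\delta'\|_{3/2}$ in absolute value.

Put $\omega=\|\delta\|_3^3+\|\delta'\|_3^3$. Taylor expansion of log-sum-exp in (3) gives
$$U(f)=\mathcal A(\delta)+O(\|\delta\|_3^3),\qquad L(G;P^*(H))-L(S;P^*(H))=\mathcal A(\delta)-2\mathcal B(\delta,\delta')+O(\omega).\tag{8}$$
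Indeed, the third derivatives are third cumulants under distributions with weights at most $K/n$, which are controlled by (7) and Hölder's inequality. Replacing $\Delta$ by $X$, and likewise for the teacher, adds errors of the same order because all displacements are at most $2$. So (8) holds for all unit embeddings, with no smallness assumption.

The $i$th row mean of $\Delta$ is $\langle u_{a_i}+\delta_i,\bar\delta\rangle$. Hence
$$R=\frac1C\sum_a\langle u_a,\bar\delta\rangle^2+O(\|\delta\|_3^3)\le\frac b{C-1}+K\|\delta\|_3^3.$$
Also $\beta q\le2C\beta e^{-\gamma\beta}\le2(C-1)/e<C-1$. Using $\rho=\beta^*q^*/(\beta q)$, we obtain
$$\mathcal A(\delta)-\frac{\mathcal B(\delta)}\rho=\beta\Lambda-\frac{\beta^2q}2(q-q^*)R\ge\beta(q-q^*)\Big(w+\frac b2\Big)-K\|\delta\|_3^3.\tag{9}$$
Since $\mathcal B$ is positive semidefinite, it follows that
$$2\mathcal B(\delta,\delta')\le\mathcal B(\delta)/\rho+\rho\,\mathcal B(\delta')\le\mathcal A(\delta)+\rho^2\mathcal A(\delta')+K\omega.\tag{10}$$

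**Step 2: Contraction.** For $0<s\le1/4$, compare the student with the embeddings $(z_i-s\delta_i)/|z_i-s\delta_i|$. Since $|z_i-s\delta_i|^2=1-s(1-s)|\delta_i|^2\ge1/4$, their displacements are $(1-s)\delta_i+O(|\delta_i|^2)$. Applying (8) to both configurations and then (10),
$$\varepsilon\ge(2s-s^2)\mathcal A(\delta)-2s\mathcal B(\delta,\delta')-K\omega\ge s\big((1-s)U(f)-\rho^2U(g)\big)-K\omega.$$
Moreover, $\|\delta\|_3^3\le r\|\delta\|_2^2+8\eta(f)\le KrU(f)+8\eta(f)$, and likewise for the teacher. With $K$ independent of $s$ and $r$, this gives
$$\Big(1-s-\frac{Kr}s\Big)U(f)\le\Big(\rho^2+\frac{Kr}s\Big)U(g)+\frac Ks\big(\varepsilon+\eta(f)+\eta(g)\big).$$
Choose $s$ small. Part (1) then holds for every sufficiently small $r$.

**Step 3: The barrier for one sample.** Let $E$ be the span of the simplex, and fix a vertex $u$. Define
$$N_\beta(z)=\frac1C\sum_ae^{\beta\langle z,u_a\rangle},\qquad\Psi_\beta(z)=\frac1\beta\Big(\log N_\beta(z)+\frac{N_\beta(z)}{N_\beta(u)}\Big),$$
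$$\phi_y(z)=\Psi_\beta(z)-\langle\nabla\Psi_{\beta^*}(y),z\rangle.$$
These functions do not depend on the choice of vertex, and they depend on $y,z$ only through their projections onto $E$. On $E$, the function $\phi_y$ is strictly convex. It has a unique minimizer $\pi(y)$ on the closed unit ball of $E$, and $\pi$ is continuous.

Let $\bar q,\bar q^*,\bar\rho$ be the limits of $q,q^*,\rho$ as $m\to\infty$. Since $\rho$ decreases in $m$, we have $\bar\rho<1$. Direct differentiation gives, for $v\in E$ with $v\perp u$,
$$\nabla\Psi_\beta(u)=2(1-\bar q)u,\qquad\nabla^2\Psi_\beta(u)v=hv,\qquad\nabla^2\Psi_{\beta^*}(u)v=\bar\rho hv,\qquad h=\frac{2\beta\bar q}{C-1}.$$
Thus $\nabla\phi_u(u)=-2(\bar q-\bar q^*)u$, so $\pi(u)=u$. For $y$ near $u$, the gradient of $\phi_y$ at $\pi(y)$ remains nonzero, so $|\pi(y)|=1$.

Take a unit vector $y$ near $u$ and set $x=\pi(y)-u$. Optimality gives $\langle\nabla\phi_y(\pi(y)),x\rangle\le0\le\langle\nabla\phi_u(u),x\rangle$. Therefore
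$$\langle\nabla\Psi_\beta(u+x)-\nabla\Psi_\beta(u),x\rangle\le\langle\nabla\Psi_{\beta^*}(y)-\nabla\Psi_{\beta^*}(u),x\rangle.$$
The components of $x$ and $y-u$ along $u$ are $-|x|^2/2$ and $-|y-u|^2/2$. As $y\to u$, the left side is therefore $(h+o(1))|x|^2$, and the right side is at most $(\bar\rho h+o(1))|y-u|\,|x|$. Hence $|\pi(y)-u|\le(\bar\rho+o(1))|y-u|$.

Fix $r$ small enough for Step 2, and such that $|\pi(y)|=1$ and $|\pi(y)-u|<r$ for all unit $y$ with $|y-u|\le r$. Consider pairs $y,z$ in the unit ball of $E$ with $\langle z,u\rangle\le1-r^2/2\le\langle y,u\rangle$. They form a compact set. Each such $y$ is the projection of a unit vector within distance $r$ of $u$, so $z\ne\pi(y)$. Consequently there is $\sigma>0$, independent of $d$, such that all unit vectors $y,z$ with $|y-u|\le r\le|z-u|$ satisfy
$$\beta\big(\phi_y(z)-\phi_y(\pi(y))\big)\ge2\sigma.\tag{11}$$

**Step 4: The barrier for many samples.** Let $I$ be the set of $k\ge1$ new strays. Here $o(1)$ denotes a quantity tending to zero as $e_0\to0$, uniformly in $n$, $d$, the indices and the models. We have $1/n\le k/n\le Ke_0=o(1)$.

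Set $\hat z_i=\pi(z_i')$ for $i\in I$, and $\hat z_i=z_i$ otherwise. Each of the configurations $z,z',\hat z$ is at average distance $o(1)$ from $(u_{a_j})_j$. In an average over $j$ of a bounded Lipschitz function, we may therefore replace the $j$th embeddings by $u_{a_j}$, and add or remove $o(n)$ indices, at cost $o(1)$. In particular,
$$N_j:=\frac1n\sum_{l\ne j}e^{\beta\langle z_j,z_l\rangle}=N_\beta(z_j)+o(1).$$
The same holds for the normalizers $\hat N_j$ of $\hat z$, and for those of the teacher with $\beta^*$.

Let $Q=P^*(H)$. The change $n(L(\hat G;Q)-L(G;Q))$ is a sum of three terms. The rows in $I$ contribute
$$\sum_{i\in I}\log\frac{\hat N_i}{N_i}=\sum_{i\in I}\Big(\log\frac{N_\beta(\hat z_i)}{N_\beta(z_i)}+o(1)\Big).$$
By $\log x\le x-1$, the other rows contribute
$$\sum_{j\notin I}\log\frac{\hat N_j}{N_j}\le\sum_{i\in I}\frac1n\sum_{j\notin I}\frac{e^{\beta\langle\hat z_i,z_j\rangle}-e^{\beta\langle z_i,z_j\rangle}}{N_j}=\sum_{i\in I}\Big(\frac{N_\beta(\hat z_i)-N_\beta(z_i)}{N_\beta(u)}+o(1)\Big).$$
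The third term is $-\beta\sum_{i,j}Q_{ij}(\hat G_{ij}-G_{ij})$. Pairs inside $I$ contribute $O(k^2/n)=k\cdot o(1)$ to it. Since $\sum_{j\notin I}(Q_{ij}+Q_{ji})z_j=\nabla\Psi_{\beta^*}(z_i')+o(1)$, the third term equals
$$-\beta\sum_{i\in I}\big(\langle\nabla\Psi_{\beta^*}(z_i'),\hat z_i-z_i\rangle+o(1)\big).$$
Adding the three terms and using (11), the change is at most
$$\sum_{i\in I}\Big(\beta\big(\phi_{z_i'}(\hat z_i)-\phi_{z_i'}(z_i)\big)+o(1)\Big)\le-\sigma k$$
once $e_0$ is small enough. This proves part (2). ∎

## C. Proof of Theorem 1

**Upper bound.** Write $\mathcal E_t=\mathcal E(f_t)$. Let $c_0$ be a small cutoff constant, and let $J$ be the sum of those $\varepsilon_t$ with $t\le T$ and $\varepsilon_t\ge c_0/n$. The constants in the following induction do not depend on $c_0$.

Suppose $\mathcal E_s\le e_0$ for all $s\le t$. If $c_0\le\sigma$, Lemma 1(2) shows that a step with $\varepsilon_s<c_0/n$ creates no stray. Any other step increases $\eta$ by at most $\varepsilon_s/\sigma$. Likewise $\eta(f_1)\le K\varepsilon_1$, which forces $\eta(f_1)=0$ if $\varepsilon_1<c_0/n$ and $c_0\le1/K$. Hence $\eta(f_s)\le KJ$ for all $s\le t$. Iterating Lemma 1(1) gives
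$$\mathcal E_t\le K\sum_{s\le t}\theta^{t-s}\varepsilon_s+KJ.\tag{12}$$

If $J\le c_0$, then every $\varepsilon_s\le c_0$. In this case (12) gives $\mathcal E_t\le Kc_0$, and Lemma 2(c) gives $\mathcal E_{t+1}\le Kc_0\le e_0$ for small $c_0$. Since $\mathcal E_1\le c_0\le e_0$, induction proves (12) at $t=T$. If $J>c_0$, then (2) holds after enlarging $K$, because $\mathcal E\le4\beta$ always.

**An exact family of students.** Let $C\ge4$, $\tau^*<\tau$ and $\xi=2/(C-3)$. Arrange the classes on a cycle. Let $W_{ij}$ be $0$ within a class, $1$ between adjacent classes, and $-\xi$ otherwise. The matrix $W$ is symmetric, constant on class blocks, and has zero row sums. So for small $|x|$, $G(x)=S+xW$ is a Gram matrix of rank $C-1$ with $w=b=0$. By (5), its excess loss is $c_1x^2+O(x^3)$ for some $c_1>0$.

Let $\Gamma_\beta(x)/n$ be the entry of $P(G(x))$ for adjacent classes minus the entry for distinct nonadjacent classes. Then
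$$\Gamma_\beta(x)=\frac{n(e^{\beta x}-e^{-\xi\beta x})}{(m-1)e^{\gamma\beta}+2me^{\beta x}+(C-3)me^{-\xi\beta x}}=(1+\xi)\beta q\Big(x+\frac{1-\xi}2\beta x^2+O(x^3)\Big).$$
For small $y$, the equation $\Gamma_\beta(x)=\Gamma_{\beta^*}(y)$ has the solution
$$x=\chi(y)=\rho y+\frac{1-\xi}2\rho(\beta^*-\rho\beta)y^2+O(y^3).\tag{13}$$
For this $x$, the matrix $P(G(x))-P^*(G(y))$ takes a single value $\nu/n$ across classes. We have $\nu>0$ because $\nu\to q-q^*$ as $y\to0$. The rows sum to zero, so the common off-diagonal value within classes is some $-\nu'/n<0$. By (3), any Gram matrix $G'$ with parameters $w',b'$ satisfies
$$L(G';P^*(G(y)))-L(G(x);P^*(G(y)))\ge\beta\big(\nu(b'+w')+\nu'w'\big)\ge0.$$
Thus $G(\chi(y))$ has zero gap against the teacher $G(y)$. Iterating (13) from $x_1\to0$ proves the first lower bound.

**Exchanging samples.** Obtain $S^{(k)}$ from $S$ by exchanging the embeddings of the first $k$ samples of two classes. By (6), $S$ has zero gap against itself. Distillation ignores labels, so the same is true of $S^{(k)}$. By Lemma 2(d), the gap of $S^{(k')}$ against $S^{(k)}$ is at most $K|k'-k|/n$. For $k\le m/2$, the matrix $S^{(k)}$ has $w=4\gamma k(m-k)/n^2\ge ck/n$. The sequence $S,S^{(k)},S^{(k)},\dots$ proves the second lower bound.

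**Threshold.** Sufficiency is part (1). For necessity, there are three cases.

- If $\tau^*<\tau$, the first lower bound and (2) imply $\rho^{2(T-1)}\le K\theta^{T-1}$ for all $T$. Hence $\rho<1$.
- If $\tau^*=\tau$, a constant sequence with small $\varepsilon_1>0$ has zero later gaps, contradicting (2).
- If $\tau^*>\tau$, let
$$G_t=\mathbf 1\mathbf 1^\top-(\tau/\tau^*)^{t-1}(\mathbf 1\mathbf 1^\top-S).\tag{14}$$
These Gram matrices have rank at most $C$ and satisfy $P(G_t)=P^*(G_{t-1})$. All $\varepsilon_t$ vanish, while $\mathcal E_t$ tends to a positive limit. This contradicts (2). ∎

## D. Proof of Theorem 2

Constants may depend on $n$ in the first four cases.

**Case $\tau^*>\tau$.** The sequence (14) reaches $e_1$ in a bounded number of steps with zero gaps.

**Case $\tau^*=\tau$.** For $t\ge2$, we have $\varepsilon_t=\mathrm{KL}(G_{t-1},G_t)\asymp\|G_t-G_{t-1}\|_\circ^2$. Moving from $S$ to $\mathbf 1\mathbf 1^\top$ in steps of size $c\sqrt\varepsilon$ gives $T(\varepsilon)=O(\varepsilon^{-1/2})$. Conversely, the triangle inequality gives $\|G_T-S\|_\circ\le KT\sqrt\varepsilon$. The rows of $P(S)-Y$ sum to zero, so (3) and (4) give $\mathcal E_T\le K\|G_T-S\|_\circ$. Hence $T(\varepsilon)=\Omega(\varepsilon^{-1/2})$.

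**Case $\tau^*<\tau$, $\rho>1$.** Iterating (13) from $x_1=c\sqrt\varepsilon$ reaches a fixed small value in $O(\log(1/\varepsilon))$ steps. Conversely, Lemma 2(c) gives $\mathcal E_T\le K^T\varepsilon$.

**Case $\tau^*<\tau$, $\rho=1$.** If $C\ne5$, the quadratic coefficient in (13) is nonzero. Replacing $W$ by $-W$ if necessary, assume it is positive. Take $x_1=0$ and $x_{t+1}=\chi(x_t)+c\sqrt\varepsilon$. Since $\chi(x_t)$ is an interior minimizer along the line $G(x)$, the gaps are at most $\varepsilon$ for small $c$. While $x_t$ is small, the increments are at least a constant times $x_t^2+\sqrt\varepsilon$. The sequence reaches $\varepsilon^{1/4}$ in $O(\varepsilon^{-1/4})$ steps, and each later doubling from $x$ takes $O(1/x)$ steps. Thus $T(\varepsilon)=O(\varepsilon^{-1/4})$.

For the converse, which includes $C=5$, define $V(G)=\tau U(G)-\tau^*\mathrm{KL}^*(S,G)$. Up to an additive constant, this is $\tau-\tau^*$ times the average Rényi entropy of order $\tau/\tau^*$ of the rows of $P(G)$. Applying (3) at both temperatures gives
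$$V(G)-V(H)+\tau^*\mathrm{KL}^*(H,G)=\tau\big(L(G;P^*(H))-L(H;P^*(H))\big)\le\tau\varepsilon.$$
This is the descent inequality of the concave-convex procedure (Yuille and Rangarajan, 2003). The expansion of Appendix B, Step 1, gives $V=\tau(\mathcal A-\mathcal B)+O(\|\delta\|_3^3)$. For fixed $n$, (9) then yields $V\ge c(w+b)-K\mathcal E^{3/2}$. Summing over the steps and using $V(G_1)\le K\varepsilon$,
$$w_T+b_T+\sum_{t=2}^T\|G_t-G_{t-1}\|_\circ^2\le K\big(T\varepsilon+\mathcal E_T^{3/2}\big).$$
By Cauchy–Schwarz and Lemma 2(a), $\mathcal E_T\le KT(T\varepsilon+\mathcal E_T^{3/2})$. At the first time with $\mathcal E_T\ge\sqrt\varepsilon$, Lemma 2(c) gives $\mathcal E_T\le K\sqrt\varepsilon$. Hence $1\le K(T^2\varepsilon^{1/2}+T\varepsilon^{1/4})$, so $T=\Omega(\varepsilon^{-1/4})$.

**Case $\tau^*<\tau$, $\rho<1$.** For $\varepsilon<c/n$ with $c$ small, (2) gives $\mathcal E_T\le K\varepsilon<e_1$ for all $T$. In general, (2) gives $\mathcal E_T\le KT\varepsilon$, so $T(\varepsilon)=\Omega(1/\varepsilon)$. If $\varepsilon\ge K/n$, pass through the matrices $S^{(k)}$ of Appendix C, increasing $k$ by up to $\lfloor n\varepsilon/K\rfloor$ at each step. After $O(1/\varepsilon)$ steps we reach $k=\lfloor m/2\rfloor$, where $\mathcal E\ge e_1$. ∎

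## E. Proof of Theorem 3

Any two values of $F_t$ differ by at most $B$, so $\varepsilon_t\le B/\lambda$. Let $K_1$ be the constant in Lemma 1(1). We show by induction that
$$\eta(f_t)=0\qquad\text{and}\qquad U(f_t)\le\frac{K_1B}{(1-\theta)\lambda}.$$
Both hold for $t=1$. Suppose they hold for $t-1$. If $\lambda/B$ is large enough, Lemma 2(c) gives $\mathcal E(f_{t-1}),\mathcal E(f_t)\le e_0$. If $f_t$ had $k\ge1$ strays, Lemma 1(2) would let us lower the objective by at least $(\lambda\sigma-B)k/n>0$, contradicting optimality. Hence $\eta(f_t)=0$, and Lemma 1(1) gives $U(f_t)\le\theta U(f_{t-1})+K_1B/\lambda$. This completes the induction. ∎

## F. Proof of Theorem 4

Suppose all pairs of $\mathcal M_t$ are clean under $f_{t-1}$, as holds for $t=2$. We prove the bound at time $t$ and show that all these pairs remain clean under $f_t$. The assumption on new pairs then completes the induction. We use the notation of Appendix A for the set $\mathcal M_t$.

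Let $Q=P^*(H)$. By cleanliness, each row of $Q$ puts mass at most $\zeta$ on other classes, and its within-class entries differ by a factor of at most $e^{\ell/4}$. The hypothesis implies $\zeta\le\ell/4$. So for $i\sim j$,
$$Q_{ij}\ge(1-\zeta)e^{-\ell/4}Y_{ij}\ge(1-\ell/2)Y_{ij}.$$

Put $\bar w=-[Y,\Delta]\ge0$. Each row of $P(S)$ puts mass at least $\ell$ on other classes, so the last term of (5) gives $\mathcal E\ge\beta\ell\bar w$. We have $\Delta_{ij}\le0$ within classes and $\Delta_{ij}\le2$ across classes. Therefore
$$\varepsilon_t\ge L(G;Q)-L(S;Q)=\mathcal E+\beta[Y-Q,\Delta]\ge\mathcal E-\frac{\beta\ell\bar w}2-2\beta\zeta\ge\frac{\mathcal E}2-2\beta\zeta.$$
This proves the bound, and it implies $\mathcal E\le\tau^*\ell^2/(40n^2)$.

For $i\sim j$, we now have $1-G_{ij}\le n^2\bar w\le n^2\tau\mathcal E/\ell\le\tau^*\ell/4$, so the pair is clean.

Finally, suppose $i\not\sim j$ and $G_{ij}>1/2$. Choose $k\sim i$ with $k\ne i$, and let $x_l=\log(P_{il}(G)/P_{il}(S))$. Then $x_j-x_k=\beta(\Delta_{ij}-\Delta_{ik})>1/2$, so $|x_j|>1/4$ or $|x_k|>1/4$. The off-diagonal entries of $P(S)$ are at least $\ell/n$, and $e^x-1-x>1/40$ for $|x|>1/4$. Hence
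$$\mathcal E\ge\mathrm{KL}(S,G)\ge\frac1n\sum_{l\ne i}P_{il}(S)\big(e^{x_l}-1-x_l\big)>\frac{\ell}{40n^2},$$
a contradiction. All pairs are therefore clean under $f_t$. ∎
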